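# On Learning Fairness Trade-Offs with an Arbitrary Learner

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for fairness trade-offs usually rest on uniform convergence, and often charge the complexity of the model once per category. We show that neither is needed. Take any bounded loss, any hypothesis class, and any algorithm that learns this class in the ordinary sense. With that algorithm as a black box, one can learn every Lipschitz objective that is nondecreasing in the category risks. The error has two terms. The first is the algorithm's own averaged learning curve, corrected by an explicit measure of class imbalance. The second does not depend on the model. In particular, if ordinary learning to accuracy $\eta$ takes $n_0$ points, then monotone partial debiasing over $C$ categories takes $\tilde O(n_0+C/\eta^2)$. We prove that the imbalance correction is sharp for every profile of category sizes, and that monotonicity is necessary. When data can be collected on demand, the same additive bound holds for every convex monotone objective, including the worst-category risk.

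## 1 Introduction

Suppose that a model can be trained to a given accuracy from $n_0$ observations. How many are needed once a fairness penalty over $C$ categories is added?

Anonymous (n.d.) bounds the excess trade-off by a sum of Rademacher complexities, one per category, plus a model-free imbalance term $Z_S$. That paper proposes to use $Z_S$ to decide in advance how much debiasing a dataset supports, and warns that intersectionality is costly. Its bound cannot separate the price of fairness from the price of the model. It is also vacuous for problems that are learnable without uniform convergence, such as Lipschitz convex losses on a Hilbert ball (Shalev-Shwartz et al., 2010).

Other guarantees also need structure. Donini et al. (2018), Agarwal et al. (2018) and Chamon & Ribeiro (2020) use uniform convergence. Cousins (2021) converts ordinary learners into fair ones in the realisable case, and in settings where learnability implies uniform convergence. For the worst-category risk, additive sample complexities are known for finite classes and convex problems (Haghtalab et al., 2022), for VC classes (Zhang et al., 2024; Peng, 2024), and for classes of small Rademacher complexity (Zhang et al., 2024). For an arbitrary learner, the available method is to call it on a sequence of reweighted populations (Chen et al., 2017). Fresh data for each call multiplies $n_0$ by about $\eta^{-2}$. Reusing the data, with standard confidence boosting, multiplies it by about $C$.

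**Our contributions.** We remove this multiplication, assuming only a learning curve.

- First, we bound the excess trade-off of any monotone Lipschitz objective by the learning curve and the class imbalance (Theorem 1). The number of categories enters additively.
- Second, we show that the imbalance correction is sharp (Theorem 2). It does not decompose into the learning curves of the separate categories.
- Third, we show that the additive cost in $C$ and the monotonicity assumption are both necessary (Propositions 2 and 3).
- Last, we extend the additive sample complexity of on-demand sampling to every learning problem in our setting (Theorem 3).

The central step is Lemma 2: bagging turns a guarantee that holds on average over samples into a leave-one-out guarantee that holds on *every* weighted sample.

## 2 Fairness objectives and learning curves

### 2.1 Set-up and definitions

A learning problem is a loss $\ell:\mathcal H\times\mathcal Z\to[0,1]$. A *predictor* is a distribution $q$ on $\mathcal H$, with $\ell(q,z)=\mathbb E_{h\sim q}\ell(h,z)$. We write $L_P(q)=\mathbb E_{z\sim P}\ell(q,z)$ and $L_P^*=\inf_{h\in\mathcal H}L_P(h)$.

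There are $C$ categories, with known proportions $p_a>0$ and unknown distributions $P_a$ on $\mathcal Z$. The data are $n\ge2$ independent pairs $(s_i,z_i)$, with $s_i\sim p$ and $z_i\sim P_{s_i}$. The vector of category risks is $\mathbf L(q)=(L_{P_a}(q))_{a\le C}$. A category may be an attribute–label cell, so every metric based on binary confusion matrices is a function of $\mathbf L$.

**Definition 1.** The *excess* of $q$ for an objective $F:[0,1]^C\to\mathbb R$ is
$$F(\mathbf L(q))-\inf_{h\in\mathcal H}F(\mathbf L(h)).$$

The trade-off of Anonymous (n.d.), with one loss for both accuracy and disparity, is
$$F_\lambda(x)=p\cdot x+\lambda\phi(x),\qquad |\phi(x)-\phi(y)|\le K^\phi\|x-y\|_1 .$$

*Remark 1.* The letters $K$ and $c$ denote positive universal constants that may change from line to line. We make the usual measurability assumptions. When the loss is convex in $h$ and $F$ is nondecreasing, a predictor can be replaced by its mean.

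### 2.2 Learning curves

**Definition 2.** A learner $A$ maps finite sequences of examples to predictors. It has *learning curve* $\varepsilon:\{0,1,\dots\}\to[0,1]$ if $\varepsilon$ is nonincreasing and, for all $P$ and $m$,
$$\mathbb E_{S\sim P^m}L_P(A(S))\le L_P^*+\varepsilon(m).$$
For real $m>0$, put
$$T(m)=\int_0^m\varepsilon(\lfloor t\rfloor)\,dt,\qquad \bar\varepsilon(m)=T(m)/m .$$

The function $T$ is concave, nondecreasing and 1-Lipschitz, with $T(0)=0$, and $\bar\varepsilon$ is nonincreasing. For $\varepsilon(m)=\min\{1,(d/m)^\alpha\}$ with $d\ge1$, averaging costs a constant factor for each fixed $\alpha<1$, and a logarithm for $\alpha=1$. From now on, $A$ is a fixed learner with curve $\varepsilon$.

### 2.3 Monotone objectives

**Definition 3.** A *weight set* is a compact convex set $W\subset[0,\infty)^C$ with $\max_{w\in W}\|w\|_1=1$. An objective is *$W$-monotone* if
$$F(y)-F(x)\le\max_{w\in W}w\cdot(y-x)\qquad\text{for all }x,y\in[0,1]^C .$$

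Every nondecreasing Lipschitz objective is $W$-monotone for some box $W$, after rescaling. For the worst-category risk, $W$ is the simplex. Class imbalance enters through
$$\Gamma(m)=\max_{w\in W}\sum_{a=1}^C\Big(w_a-\frac{np_a}{m}\Big)_+,\qquad V=\max_{w\in W}\sum_{a=1}^C\frac{w_a^2}{p_a}.$$

A sample of size $m$ from the $w$-weighted population needs about $mw_a$ points of category $a$, and about $np_a$ are available. The *shortfall* $\Gamma(m)$ is the missing fraction. The quantity $V$ has the form of the limiting variance in Theorem 2 of Anonymous (n.d.). By Cauchy–Schwarz, $V\ge1$.

## 3 Learning fairness trade-offs

We first strengthen the guarantee of $A$ for a single weighted loss. We then apply it to all weightings at once.

### 3.1 Learning a weighted loss

Even without uniform convergence, the learning curve controls the optimism of the smallest training loss. The next lemma sharpens a converse argument of Shalev-Shwartz et al. (2010), who also run the learner on the empirical distribution.

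**Lemma 1.** *For independent $z_1,\dots,z_N\sim P$,*
$$f(N):=NL_P^*-\mathbb E\inf_{h\in\mathcal H}\sum_{i=1}^N\ell(h,z_i)\le4T(N).$$

*Proof.* Let $f^*(m)=\max_{0\le k\le m}f(k)$, where $f(0)=0$. Fix $N\ge1$ and $m\ge0$. Draw $m$ indices from $\{1,\dots,N\}$ with replacement, and let $I$ be the set drawn. Let $\hat q$ be the output of $A$ on the corresponding sequence.

Given the $z_i$, this sequence is an i.i.d. sample from their empirical distribution. Hence
$$\mathbb E\sum_{i=1}^N\ell(\hat q,z_i)\le NL_P^*-f(N)+N\varepsilon(m).$$
Now condition on the indices instead. For $i\notin I$, the point $z_i$ is independent of $\hat q$, so its term has mean at least $L_P^*$. The terms with $i\in I$ sum to at least $\inf_h\sum_{i\in I}\ell(h,z_i)$, whose mean is $|I|L_P^*-f(|I|)$. Therefore
$$f(N)\le f^*(m)+N\varepsilon(m).$$
It follows that $f^*(1)\le\varepsilon(0)\le4T(1/2)$ and, for $m\ge1$,
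$$f^*(2m)\le f^*(m)+2m\varepsilon(m)\le f^*(m)+4\big(T(m)-T(m/2)\big).$$
By induction, $f^*(2^j)\le4T(2^{j-1})$. Take $j$ with $2^{j-1}<N\le2^j$. ∎

Consider a weighted sample $S=((\mu_i,z_i))_{i\le t}$ with $\mu_i\in[0,1]$. Take $\Pi_i\sim\mathrm{Poisson}(\mu_i/2)$ copies of each $z_i$, independently, shuffle them, and run $A$. Let $B(S)$ be the output averaged over this randomness. This is Poisson bagging (Breiman, 1996; Oza & Russell, 2001). The map $B$ is symmetric and ignores points of weight zero. Write $S^{-i}$ for $S$ without its $i$-th entry.

**Lemma 2.** *For every weighted sample, with $M=\sum_i\mu_i$,*
$$\sum_i\mu_i\,\ell(B(S^{-i}),z_i)\le\inf_{h\in\mathcal H}\sum_i\mu_i\,\ell(h,z_i)+12\,T(M).$$

*Proof.* Assume $M>0$, and let $Q=M^{-1}\sum_i\mu_i\delta_{z_i}$. The input to $A$ consists of $N\sim\mathrm{Poisson}(M/2)$ independent draws from $Q$. Call its output $\hat q$. The Poisson identity and Jensen's inequality give
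$$\tfrac M2\,\mathbb E\varepsilon(N)=\mathbb E[N\varepsilon(N-1)]\le\mathbb ET(N)\le T(M).$$
Thus
$$\mathbb E\sum_i\mu_i\ell(\hat q,z_i)\le ML_Q^*+2T(M).\tag{1}$$

Since $\mathbb P(\Pi_i=0)\ge e^{-1/2}>1/2$, we can couple each $\Pi_i$ with a fair bit $b_i$, independently across $i$, so that $\Pi_i=0$ whenever $b_i=0$. Then $\mathbb E[\Pi_i\mid b]=\mu_ib_i$. Given $b_i=0$, the average of $\hat q$ is $B(S^{-i})$. The left side of (1) therefore equals
$$\frac12\sum_i\mu_i\ell(B(S^{-i}),z_i)+\mathbb E\sum_i\mu_ib_i\ell(\hat q,z_i).$$
An infimum of linear functions is concave. By Jensen's inequality and Lemma 1 applied to $Q$, the second term is at least
$$\mathbb E\inf_h\sum_i\mu_ib_i\ell(h,z_i)\ge\mathbb E\inf_h\sum_i\Pi_i\ell(h,z_i)\ge\tfrac M2L_Q^*-4T(M).$$
Substituting into (1) proves the claim. ∎

With equal weights, Lemma 2 converts an agnostic PAC learner into a transductive one. Dughmi et al. (2025) prove the corresponding comparison for binary classification and ask how far it extends.

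Leave-one-out guarantees give high confidence at an additive cost. The forward and backward martingale argument for this is due to Aden-Ali et al. (2023), and to Dughmi et al. (2025) in the agnostic case. We need a weighted version.

**Proposition 1.** *Let $(\mu_i,z_i)_{i\le n}$ be independent copies of $(\mu,z)$, with $\mu\in[0,1]$. Suppose $n\mathbb E\mu\le M$ and $n\mathbb E\mu^2\le v$. Let $S_t$ consist of the first $t$ pairs, and let $\hat q$ be the average of $B(S_{t-1})$ over $n/2<t\le n$. For $k\ge1$, with probability at least $1-4e^{-k}$,*
$$\sup_{h\in\mathcal H}\;n\,\mathbb E_{(\mu,z)}\big[\mu\,(\ell(\hat q,z)-\ell(h,z))\big]\le K\big(T(M)+\sqrt{vk}+k\big).$$

The proof is in Appendix A.1.

### 3.2 Learning the trade-off

**Theorem 1.** *Let $W$ be a weight set, $F$ a $W$-monotone objective and $\delta\in(0,1)$. There is a procedure, using $A$ as a black box, such that for all $P_1,\dots,P_C$, with probability at least $1-\delta$, its excess is at most*
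$$K\left[\;\inf_{m\ge1}\big\{\bar\varepsilon(m)+\Gamma(m)\big\}+\sqrt{\frac{V\,\big(C\log n+\log(1/\delta)\big)}{n}}\;\right].\tag{2}$$
*The same event serves all $W$-monotone objectives.*

The proof is in Appendix A.2. The procedure caps the weight of each observation and applies Proposition 1 to a grid of weightings, always on the same half of the data. It then selects a mixture on the other half. The model appears in (2) only through $\bar\varepsilon$.

## 4 Consequences for fairness trade-offs

### 4.1 The number of categories

Suppose $\lambda K^\phi\le\min_ap_a$. Then
$$F_\lambda(y)-F_\lambda(x)\le2\sum_ap_a(y_a-x_a)_+ .$$
So $F_\lambda/2$ is $W$-monotone for $W=\prod_a[0,p_a]$, for which $\Gamma(n)=0$ and $V=1$.

**Corollary 1.** *With probability at least $1-\delta$, simultaneously for all $\phi$ and $\lambda$ with $\lambda K^\phi\le\min_ap_a$, the excess for $F_\lambda$ is at most*
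$$K\left[\bar\varepsilon(n)+\sqrt{\frac{C\log n+\log(1/\delta)}{n}}\right].$$

The penalty need not be convex. For balanced categories and $\lambda K^\phi=1/C$, Theorem 1 of Anonymous (n.d.) involves Rademacher complexities at sample size $n/C$. Corollary 1 replaces them by the learning curve at sample size $n$. The remaining term is necessary, up to its logarithm.

**Proposition 2.** *Let $C$ be even and large enough, $n\ge C$, $p_a=1/C$ and $W=[0,1/C]^C$. There is a problem with two hypotheses, and a $W$-monotone objective, for which every procedure has worst-case expected excess at least $c\sqrt{C/n}$.*

The proof is in Appendix A.4.

### 4.2 Class imbalance

**Theorem 2.** *Let $\varepsilon$ be nonincreasing, with $\varepsilon(0)=\varepsilon(1)=1$ and $m\varepsilon(m)$ nondecreasing. Fix any $p$, $n$ and weight set $W$, and let $F(x)=\max_{w\in W}w\cdot x$. There is a least-squares problem that has a learner with curve $\varepsilon$, and on which every procedure has worst-case expected excess at least*
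$$c\,\inf_{m\in\{1,2,\dots\}}\big\{\varepsilon(m)+\Gamma(m)\big\}.$$

The proof is in Appendix A.3. Whenever $\bar\varepsilon\le K\varepsilon$, the first term of (2) is thus the best possible for that curve, that weight set and those category sizes.

This term differs from what a decomposition by category suggests. Take $\varepsilon(m)=\min\{1,\sqrt{d/m}\}$, an abundant majority, and a minority with weight $w$ and $n_2\ge d$ points. Adding the weighted errors of the categories predicts $w\sqrt{d/n_2}$. The true worst-case order is
$$\min\big\{w,\sqrt{wd/n_2}\big\},$$
which can be larger by a factor $w^{-1/2}$. The reason is that the majority can force the learner into a part of $\mathcal H$ that the minority alone would never require.

### 4.3 Stronger debiasing

For large $\lambda$, the trade-off may reward raising the risk of a category. The learning curve then gives no guarantee.

**Proposition 3.** *Let $F$ be continuous, with $F(y)<F(x)$ for some $x\le y$. There is a problem with $\varepsilon\equiv0$ on which, for every $n$, every procedure has worst-case expected excess at least $(F(x)-F(y))/2$.*

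*Proof.* Let $\mathcal H$ consist of the finite subsets of $[0,1]$, with $\ell(h,z)=\mathbf 1\{z\in h\}$. Add two examples with constant losses 0 and 1. The empty set is always optimal, so $\varepsilon\equiv0$.

Draw a set $h^*$ of $N$ uniform points. Let $P_a$ put mass $x_a$ on the loss-1 example, mass $1-y_a$ on the loss-0 example, and the rest uniformly on $h^*$. Then $\mathbf L(h^*)=y$. The output of any procedure almost surely has zero loss on the unseen points of $h^*$. Its risks are therefore within $n/N$ of $x$. Take $N$ large. ∎

Hence a Lipschitz objective is learnable on every learnable problem exactly when it is nondecreasing.

The obstacle disappears if the category is visible at prediction time and one may *refuse* a case, at loss 1, with a probability that depends on the category. Put $\kappa_a=p_a+\lambda K^\phi$ and $\Lambda=\sum_a\kappa_a$.

**Corollary 2.** *With such refusals, for every $\lambda\ge0$, the excess for $F_\lambda$ is at most $\Lambda$ times the bound (2) for $W=\prod_a[0,\kappa_a/\Lambda]$, with probability at least $1-\delta$.*

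The proof is at the end of Appendix A.2.

## 5 On-demand regime

The imbalance terms come from the sampling design. Suppose now that the procedure may choose the category of each new observation.

**Theorem 3.** *Let $F$ be convex, nondecreasing and 1-Lipschitz for $\|\cdot\|_\infty$. Let $\eta,\delta\in(0,1/2]$, put $\xi=\log(C/(\eta\delta))$, and let $n_0$ be a positive integer with $\bar\varepsilon(n_0)\le\eta$. There is a procedure that, with probability at least $1-\delta$, has excess at most $K\eta$ and requests at most*
$$K\xi^2\Big(n_0+\frac{C\xi}{\eta^2}\Big)$$
*observations in total.*

The proof is in Appendix A.5. For the worst-category risk and a VC class, this recovers the rate $\tilde O((d+C)/\eta^2)$ of Zhang et al. (2024), which is optimal up to logarithms (Haghtalab et al., 2022). Theorem 3 needs no complexity measure.

As in Zhang et al. (2024), data are reused, and the cost is the sum over categories of the largest weight each ever receives. We control this sum with a potential that depends on running maxima, in the spirit of Azéma & Yor (1979). The choice of target in each round follows Blackwell (1956).

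## 6 Conclusion

For monotone fairness objectives, the learning curve is all one needs to know about the model. Intersectionality adds a model-free cost. Class imbalance acts through the shortfall $\Gamma$, which can be computed before training and which on-demand sampling removes.

The results have limits. Predictors are randomised, and $A$ must compete with the class in which its outputs lie. The procedure of Theorem 1 takes time exponential in $C$. The second term of (2) is shown to be sharp only in the balanced case, for the worst objective, and up to a logarithm.

## References

Aden-Ali, I., Cherapanamjeri, Y., Shetty, A., & Zhivotovskiy, N. Optimal PAC bounds without uniform convergence. *FOCS*, 2023.

Agarwal, A., Beygelzimer, A., Dudík, M., Langford, J., & Wallach, H. A reductions approach to fair classification. *ICML*, 2018.

Anonymous. On learning with fairness trade-offs. Manuscript, n.d.

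Azéma, J., & Yor, M. Une solution simple au problème de Skorokhod. *Séminaire de Probabilités XIII*, 1979.

Blackwell, D. An analog of the minimax theorem for vector payoffs. *Pacific J. Math.*, 1956.

Breiman, L. Bagging predictors. *Machine Learning*, 1996.

Chamon, L., & Ribeiro, A. Probably approximately correct constrained learning. *NeurIPS*, 2020.

Chen, R., Lucier, B., Singer, Y., & Syrgkanis, V. Robust optimization for non-convex objectives. *NeurIPS*, 2017.

Cousins, C. An axiomatic theory of provably-fair welfare-centric machine learning. *NeurIPS*, 2021.

Donini, M., Oneto, L., Ben-David, S., Shawe-Taylor, J., & Pontil, M. Empirical risk minimization under fairness constraints. *NeurIPS*, 2018.

Dughmi, S., Kalayci, Y., & York, G. Is transductive learning equivalent to PAC learning? *ALT*, 2025.

Freedman, D. On tail probabilities for martingales. *Ann. Probab.*, 1975.

Haghtalab, N., Jordan, M., & Zhao, E. On-demand sampling: learning optimally from multiple distributions. *NeurIPS*, 2022.

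Koltchinskii, V. *Oracle Inequalities in Empirical Risk Minimization and Sparse Recovery Problems*. Springer, 2011.

Oza, N., & Russell, S. Online bagging and boosting. *AISTATS*, 2001.

Peng, B. The sample complexity of multi-distribution learning. *COLT*, 2024.

Shalev-Shwartz, S., Shamir, O., Srebro, N., & Sridharan, K. Learnability, stability and uniform convergence. *JMLR*, 2010.

Zhang, Z., Zhan, W., Chen, Y., Du, S., & Lee, J. Optimal multi-distribution learning. *COLT*, 2024.

## A Proofs

We use two standard inequalities.

- **Chernoff.** A sum $X$ of independent $[0,1]$-valued variables satisfies $\mathbb P(X>2\mathbb EX+k)\le e^{-k}$.
- **Freedman (1975).** Consider martingale differences bounded in absolute value by $b$. The probability that their conditional variances sum to at most $\sigma^2$, while their sum exceeds $\sqrt{2\sigma^2k}+bk$, is at most $e^{-k}$.

### A.1 Proof of Proposition 1

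Fix $h$ with $n\mathbb E[\mu\ell(h,z)]$ within 1 of its infimum. As $k\ge1$, it suffices to treat this $h$. Put
$$X_t=\mu_t\big(\ell(B(S_{t-1}),z_t)-\ell(h,z_t)\big),$$
so that $|X_t|\le\mu_t\le1$. Sums over $t$ run over $n/2<t\le n$. Note that $\sum_t1/t\le1$.

**Step 1.** Let $\hat M=\sum_{i\le n}\mu_i$ and $\hat v=\sum_{i\le n}\mu_i^2$. By Chernoff's inequality, $\hat M\le2M+k$ and $\hat v\le2v+k$, except with probability $2e^{-k}$.

**Step 2.** Let $\mathcal G_t$ be generated by the unordered sample $S_t$ and the pairs with index above $t$. Then $\mathcal G_t\subset\mathcal G_{t-1}$, and $X_t$ is $\mathcal G_{t-1}$-measurable because $B$ is symmetric. By exchangeability and Lemma 2,
$$\mathbb E[X_t\mid\mathcal G_t]=\frac1t\sum_{i\le t}\mu_i\big(\ell(B(S_t^{-i}),z_i)-\ell(h,z_i)\big)\le\frac{12\,T(\hat M)}{t}.$$
Also $\mathbb E[X_t^2\mid\mathcal G_t]\le\hat v/t$. Apply Freedman's inequality in decreasing order of $t$. Except with further probability $e^{-k}$,
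$$\sum_tX_t\le12\,T(2M+k)+\sqrt{2(2v+k)k}+2k .$$
Here $T(2M+k)\le2T(M)+k$.

**Step 3.** In increasing order of $t$, we have $\mathbb E[X_t^2\mid S_{t-1}]\le v/n$. Except with probability $e^{-k}$,
$$\sum_t\mathbb E[X_t\mid S_{t-1}]\le\sum_tX_t+\sqrt{2vk}+2k .$$
The left side equals $\lceil n/2\rceil\,\mathbb E_{(\mu,z)}[\mu(\ell(\hat q,z)-\ell(h,z))]$. Combining this with Step 2 gives the result. ∎

### A.2 Proofs of Theorem 1 and Corollary 2

**Step 1: capped weights.** Put $k=2C\log(6n)+\log(6/\delta)$ and $\rho=\sqrt{kV/n}$, so that $\rho\ge1/n$. The inequality $(w-b)_+\le w^2/(4b)$ gives $\Gamma(m)\le mV/(4n)$. In particular $\Gamma(k/\rho)\le\rho/4$. Since $\bar\varepsilon$ is nonincreasing, we can fix a real $m\ge k/\rho$ such that $\bar\varepsilon(m)+\Gamma(m)$ exceeds the infimum in (2) by at most $2\rho$.

For $w\in W$, let $u(w)_a$ be $\min\{w_a,np_a/m\}$, rounded down to a multiple of $1/(Cn)$. Then
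$$\|w-u(w)\|_1\le\Gamma(m)+\rho.\tag{3}$$
The set $\mathcal U=u(W)$ has at most $\binom{Cn+C}{C}\le(6n)^C$ elements.

**Step 2: candidates.** Take two disjoint parts of the data, each of size $n'=\lfloor n/2\rfloor\ge n/3$. For $u\in\mathcal U$, give the first part the weights
$$\mu_i=\frac{m\,u_{s_i}}{n\,p_{s_i}}\in[0,1],$$
and let $q_u$ be the predictor of Proposition 1. We have
$$n'\mathbb E\mu\le m,\qquad n'\mathbb E\mu^2\le\frac{m^2V}{n},\qquad n'\mathbb E[\mu\ell(q,z)]=\frac{n'}{n}\,m\,u\cdot\mathbf L(q).$$
Recall that $k/m\le\rho$. Except with probability $4|\mathcal U|e^{-k}$, for all $u\in\mathcal U$ and $h\in\mathcal H$,
$$u\cdot(\mathbf L(q_u)-\mathbf L(h))\le K(\bar\varepsilon(m)+\rho).\tag{4}$$

For a distribution $\pi$ on $\mathcal U$, let $q_\pi=\sum_u\pi_uq_u$. Set $\beta=K(\bar\varepsilon(m)+\Gamma(m)+\rho)$, with $K$ large enough. By the minimax theorem, (3) and (4), every $h$ satisfies
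$$\min_\pi\max_{w\in W}w\cdot(\mathbf L(q_\pi)-\mathbf L(h))=\max_{w\in W}\min_{u\in\mathcal U}w\cdot(\mathbf L(q_u)-\mathbf L(h))\le\beta.\tag{5}$$

**Step 3: estimates.** On the second part, compute
$$\hat L_a(q)=\frac{1}{n'p_a}\sum_{i:\,s_i=a}\ell(q,z_i).$$
Given the first part, $u'\cdot\hat{\mathbf L}(q_u)$ is an average of independent variables in $[0,n/m]$. They have mean $u'\cdot\mathbf L(q_u)$ and second moment at most $V$. By Freedman's inequality, except with probability $2|\mathcal U|^2e^{-k}$,
$$|u'\cdot(\hat{\mathbf L}(q_u)-\mathbf L(q_u))|\le K\rho\qquad\text{for all }u,u'\in\mathcal U.$$
The total failure probability is at most $6|\mathcal U|^2e^{-k}\le\delta$.

Let $x_u\in[0,1]^C$ minimise $\max_{u'\in\mathcal U}|u'\cdot(\hat{\mathbf L}(q_u)-x)|$. As $\mathbf L(q_u)$ is feasible, $|u'\cdot(x_u-\mathbf L(q_u))|\le2K\rho$ for all $u'$. Put $x_\pi=\sum_u\pi_ux_u$. By (3) and linearity,
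$$|w\cdot(x_\pi-\mathbf L(q_\pi))|\le\beta\qquad\text{for all }w\in W\text{ and all }\pi.\tag{6}$$

**Step 4: selection.** Let $\hat\pi$ minimise $F(x_\pi)$, and output $q_{\hat\pi}$. For any $h$, take $\pi$ from (5). Then $W$-monotonicity and (6) give
$$F(\mathbf L(q_{\hat\pi}))\le F(x_{\hat\pi})+\beta\le F(x_\pi)+\beta\le F(\mathbf L(h))+3\beta .$$
Neither (5) nor (6) depends on $F$. This proves Theorem 1. ∎

*Proof of Corollary 2.* Let $G(x)=\min\{F_\lambda(y):x\le y\le\mathbf 1\}$. If $y$ attains $G(x)$, then $y\vee x'$ is feasible for $x'$. Hence
$$G(x')-G(x)\le\sum_a\kappa_a(x'_a-x_a)_+ ,$$
and $G/\Lambda$ is $W$-monotone. Step 4 applied to $G/\Lambda$ gives, for all $h$,
$$G(x_{\hat\pi})\le G(\mathbf L(h))+2\Lambda\beta\le F_\lambda(\mathbf L(h))+2\Lambda\beta.$$
Let $y$ attain $G(x_{\hat\pi})$. In category $a$, refuse with a probability $r_a$ such that $y_a=r_a+(1-r_a)x_{\hat\pi,a}$, and otherwise use $q_{\hat\pi}$. The resulting risk differs from $y_a$ by at most $|x_{\hat\pi,a}-L_{P_a}(q_{\hat\pi})|$. By (6), the $\kappa$-weighted sum of these errors is at most $2\Lambda\beta$. The excess is therefore at most $4\Lambda\beta$. ∎

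### A.3 Proof of Theorem 2

We use the following fact (Koltchinskii, 2011, Section 5.1). Take a convex subset of a $D$-dimensional space of functions, with predictions and responses in $[-1,1]$. Least squares on $k$ points then has expected excess risk at most $K_0D/k$, for a universal $K_0\ge1$.

**Step 1: the scale.** Write the infimum in the statement as $4\tau$, so that $0<\tau\le1/2$. Since $\Gamma(m)\to1$, there is a smallest integer $m\ge1$ with $\Gamma(m)\ge\tau$.

We claim that $\varepsilon(m)\ge\tau$. This is clear if $m=1$. Otherwise $\varepsilon(m-1)\ge3\tau$ and $\varepsilon(m)\ge\varepsilon(m-1)/2$.

Put $d=\lceil2m\tau\rceil$. As $m\varepsilon(m)\ge1$, we have $d+1\le4m\varepsilon(m)$.

**Step 2: the problem.** Hypotheses are pairs $(b,\theta)\in[0,1]\times[-1,1]^d$. Examples are a symbol $z_0$ and the pairs $(j,y)\in\{1,\dots,d\}\times\{\pm1\}$, with
$$\ell((b,\theta),z_0)=\tau(1-b)^2,\qquad\ell((b,\theta),(j,y))=\tfrac14(\theta_j-by)^2 .$$
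This is least squares in dimension $d+1$.

Given $k\le m$ points, return $(0,0)$. Its excess risk is at most $\tau\le\varepsilon(k)$. Given $k>m$ points, use least squares. Its excess risk is at most $4K_0m\varepsilon(m)/k\le4K_0\varepsilon(k)$. After dividing the loss by $4K_0$, the problem has a learner with curve $\varepsilon$. It remains to prove a lower bound $c\tau$ for the unscaled loss.

**Step 3: the distributions.** Let $w$ attain $\Gamma(m)$, and let $I=\{a:w_a>np_a/m\}$. Writing $w(I)$ and $p(I)$ for sums over $I$, we have $w(I)\ge\tau$ and $np(I)\le mw(I)$. Put $\alpha=\tau/(2w(I))\le1/2$.

Draw $\sigma$ uniformly from $\{\pm1\}^d$. With probability $\alpha$, a category in $I$ produces $(j,\sigma_j)$ with $j$ uniform. Otherwise it produces $z_0$. The other categories always produce $z_0$. The hypothesis $(1,\sigma)$ has zero risk in every category.

The expected number of observations other than $z_0$ is $np(I)\alpha\le m\tau/2\le d/4$. So, with probability at least $1/2$, at least half of the indices $j$ are unseen. Condition on such data, and let $\hat q$ be the output. The unseen signs are still uniform, so
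$$\mathbb EF(\mathbf L(\hat q))\ge\mathbb E\,w\cdot\mathbf L(\hat q)\ge\frac{\tau}{16}\,\mathbb E_{\hat q}\,b^2 .$$
Every category gives $z_0$ mass at least $1/2$, and $W$ contains a vector of total weight 1. Hence also
$$F(\mathbf L(\hat q))\ge\frac\tau2\,\mathbb E_{\hat q}(1-b)^2.$$
Average the two bounds and use $b^2+(1-b)^2\ge1/2$. The conditional expected excess is at least $\tau/64$. As the excess is nonnegative, its expectation is at least $\tau/128$ for some $\sigma$. ∎

### A.4 Proof of Proposition 2

**Step 1: the objective.** Let $\mathcal Z=\{0,1\}$, $\ell(h_0,z)=1/2$ and $\ell(h_1,z)=z$. By the Gilbert–Varshamov bound, there is a set $\Sigma\subset\{\pm1\}^C$ of zero-sum vectors, at pairwise Hamming distance at least $C/4$, with $\log|\Sigma|\ge c_0C$.

Put $\gamma=c_1\sqrt{C/n}$ and $x_\sigma=\frac12\mathbf 1+\gamma\sigma$. Under $\sigma$, let $P_a$ be Bernoulli with mean $x_{\sigma,a}$. Write $g(v)=C^{-1}\sum_a(v_a)_+$. For $\Sigma_0\subset\Sigma$, define the $W$-monotone objective
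$$F(x)=\min\Big\{g\big(x-\tfrac12\mathbf 1\big)+\tfrac{\gamma}{16},\ \min_{\sigma'\in\Sigma_0}g(x-x_{\sigma'})\Big\}.$$

A predictor with mass $r$ on $h_1$ has risk vector $\frac12\mathbf 1+r\gamma\sigma$. At this vector, the first term equals $r\gamma/2+\gamma/16$. A term with $\sigma'\ne\sigma$ is at least $\gamma/8$, and the term with $\sigma'=\sigma$ equals $(1-r)\gamma/2$. The excess is therefore nonnegative. It is at least $\gamma/16$ whenever the rule "declare $\sigma\in\Sigma_0$ if and only if $r>1/2$" errs.

**Step 2: the test.** Let $\sigma$ be uniform on $\Sigma$, and let $\nu$ be its posterior given the data. The mutual information is at most $4n\gamma^2$. For small $c_1$ and large $C$, Fano's inequality gives $\mathbb E\max_\sigma\nu(\sigma)\le1/4$.

Let $\zeta_\sigma=\pm1$ indicate membership of $\Sigma_0$. The smallest error probability of any test is $\frac12\big(1-\mathbb E|\sum_\sigma\nu(\sigma)\zeta_\sigma|\big)$. For independent uniform signs $\zeta_\sigma$,
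$$\mathbb E\Big|\sum_\sigma\nu(\sigma)\zeta_\sigma\Big|\le\Big(\mathbb E\sum_\sigma\nu(\sigma)^2\Big)^{1/2}\le\frac12 .$$
So, for some fixed $\Sigma_0$, every test errs with probability at least $1/4$. The expected excess is then at least $\gamma/64$. ∎

### A.5 Proof of Theorem 3

**Step 1: a table read lazily.** Let $N=\max\{n_0,\lceil C\xi/\eta^2\rceil\}$. Generate $CN$ independent pairs $(s_i,\omega_i)$, uniform on $\{1,\dots,C\}\times[0,1]$. Attach to each an observation $z_i\sim P_{s_i}$, which is requested only when first needed.

Let $\mathcal U$ be the set of nonnegative vectors of sum at most 1 whose entries are multiples of $\eta/C$. Then $|\mathcal U|\le(2e/\eta)^C$. For $u\in\mathcal U$, let $q_u$ be the predictor of Proposition 1 with weights $\mu_i=\mathbf 1\{\omega_i\le u_{s_i}\}$. It reads only the observations of weight 1.

Apply Proposition 1 with $M=v=N$ and $k=KC\xi$, and apply Chernoff's inequality to the counts. With probability at least $1-\delta/2$, both of the following hold.

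- For every $w\ge0$ with $\|w\|_1\le1$, rounded down to $u(w)\in\mathcal U$, and every $h$,
$$w\cdot(\mathbf L(q_{u(w)})-\mathbf L(h))\le K_1\eta.\tag{7}$$
- For every category $a$ and every multiple $b\le1$ of $\eta/C$,
$$\#\{i:s_i=a,\ \omega_i\le b\}\le2Nb+K\xi.\tag{8}$$

We condition on such a table.

**Step 2: one run.** Fix a level $\theta\ge F(0)$, and let $\mathcal K=\{x:F(x)\le\theta\}$. Keep scores $R_a$ and their running maxima $R_a^*$, all initially zero. In each of $J=\lceil\xi/\eta^2\rceil$ rounds, compute
$$U=\sum_ae^{\eta R_a^*},\qquad w_a=\frac{e^{\eta(2R_a-R_a^*)}}{U}\le\frac{e^{\eta R_a^*}}{U}.$$
Take $q=q_{u(w)}$, and let $x$ maximise $w\cdot x$ over $\mathcal K$. Request a fresh $z'_a\sim P_a$ for each $a$. Add $r_a=\ell(q,z'_a)-x_a\in[-1,1]$ to $R_a$, and update $R_a^*$.

Abort if $U$ exceeds $e^{K_2\xi}$ after an update. If the run is completed, return the average $\bar q$ of its $J$ predictors.

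**Step 3: a completed run succeeds.** At its end, $R_a\le K_2\xi/\eta\le K_2\eta J$ for all $a$. Let $\bar x\in\mathcal K$ be the average of the targets $x$. By the Azuma–Hoeffding inequality, except with probability $e^{-3\xi}$, completion implies $\mathbf L(\bar q)\le\bar x+K\eta\mathbf 1$. Then $F(\mathbf L(\bar q))\le\theta+K\eta$.

**Step 4: a feasible run is completed.** Suppose $\mathbf L(h)\in\mathcal K$ for some $h$, and consider the run without its abort rule. Define
$$\psi(y,y^*)=\tfrac12\big(e^{y^*}+e^{2y-y^*}\big),\qquad\Psi=\sum_a\psi(\eta R_a,\eta R_a^*).$$
Then $U/2\le\Psi\le U$. For fixed $y$, the function $\psi(y,\cdot)$ is smallest at $y^*=y$, so updating a running maximum cannot increase $\Psi$. Since $e^{2\eta r}-1\le2\eta r+4\eta^2$ for $|r|\le1$, one round increases $\Psi$ by at most
$$U\,(\eta\,w\cdot r+2\eta^2).$$
By the choice of $x$ and by (7), the conditional mean of $w\cdot r$ is at most $K_1\eta$. Hence $\mathbb E\Psi$ grows by a factor of at most $1+K\eta^2$ per round, and the final value of $U$ has mean at most $2Ce^{K\xi}$.

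As $U$ never decreases, Markov's inequality shows that the run aborts with probability at most $e^{-3\xi}$, for a large enough universal $K_2$.

**Step 5: the cost of a run.** Let $g_a^t$ and $U^t$ be the values of $e^{\eta R_a^*}$ and $U$ at the start of round $t$. Both are nondecreasing in $t$, so
$$\max_tw_a^t\le\max_t\frac{g_a^t}{U^t}\le\frac{g_a^1}{U^1}+\sum_{t\ge2}\frac{g_a^t-g_a^{t-1}}{U^t}.$$
In every round played, $1\le U^t\le e^{K_2\xi}$. Summing over $a$ gives
$$\sum_a\max_tw_a^t\le1+\sum_{t\ge2}\frac{U^t-U^{t-1}}{U^t}\le1+\sum_{t\ge2}\log\frac{U^t}{U^{t-1}}\le1+K_2\xi .$$
By (8), the run reads at most $2N(1+K_2\xi)+KC\xi$ entries of the table. It also requests at most $CJ$ fresh points. Its total cost is at most $K\xi N$.

**Step 6: bisection.** Start from $[F(0),F(\mathbf 1)]$, an interval of length at most 1. Run Step 2 at its midpoint. Keep the upper half after an abort, and the lower half otherwise. Repeat $\lceil\log_2(1/\eta)\rceil\le2\xi$ times.

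The conclusions of Steps 3 and 4 hold in all runs, except with probability $4\xi e^{-3\xi}\le\delta/2$. The lower endpoint then stays at most $\inf_hF(\mathbf L(h))$. The last completed run returns a predictor whose value exceeds the upper endpoint by at most $K\eta$. If no run is completed, the upper endpoint is $F(\mathbf 1)$ and any predictor has this property.

The final interval has length at most $\eta$, so the excess is at most $K\eta$. The total cost is at most $K\xi^2N$. ∎
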